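\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{Zero-Error Function Computation through a Bidirectional Relay:
Uncomputability with Ten or More Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two nodes observe correlated memoryless sources and compute a function of them
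with zero error by communicating through a relay. With one round, the least
total rate from the nodes to the relay is a sum of two graph entropies. We show
that with ten or more rounds, or with unlimited interaction, no algorithm can
approximate this rate from the source distribution and the function to within
any fixed number of bits. This holds for total Boolean functions and rational
distributions of full support, on finite alphabets whose size is part of the
input. With unlimited interaction, the rate is the amortized zero-error
communication complexity of the function. This complexity therefore has no
computable characterization, although its vanishing-error counterpart has one.
We prove the same for the distribution-free amortized complexity of zero-error
randomized protocols.
\end{abstract}

\section{Introduction}
Nodes that compute a function of distributed data can often save communication
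by interacting. When a vanishing probability of error is allowed, the best rate
of an interactive protocol between two nodes is well understood. Much less is
known when the answer must always be correct.

We study the zero-error question in the three node network of Ravi and Dey
\cite{RD14}. Nodes A and B hold i.i.d.\ realizations of $X$ and $Y$, and both
need $f(X,Y)$. In each round they send messages to a relay C, which answers with
a broadcast. The work \cite{RD14} treats one round and proposes multi-round
protocols as the next problem. It also shows that when the source has full
support, zero error forces the relay to learn the function. We show that with
this requirement and enough rounds, the optimal rate is uncomputable.

Zero-error coding with side information goes back to Witsenhausen \cite{Wit}.
Alon and Orlitsky \cite{AO} showed that for unrestricted inputs the optimal rate
is a graph entropy, and Shayevitz \cite{Sha} extended this approach to
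computation through a unidirectional relay. For the bidirectional relay, the
bounds of \cite{RD14} imply that the least sum of the rates of A and B in one
round is a sum of two graph entropies. Further one-round results appear in
\cite{RD16}.

For two interacting nodes and vanishing error, the optimal sum rate is the
internal information complexity \cite{MI,BR}. Braverman and Schneider \cite{BS}
showed that it is computable. Amortized communication complexity was studied
earlier by Feder, Kushilevitz, Naor and Nisan \cite{FKNN}. For zero error and
expected length, Braverman \cite{Bra} conjectured that it equals the external
information complexity. Kol, Moran, Shpilka and Yehudayoff \cite{KMSY} obtained
a separation when correctness is required only on the support of the source.
Braverman and Minzer \cite{BM} disproved the conjecture for total functions.
This left open which quantity does characterize the zero-error rate.

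Undecidability is known for other problems of information theory. Li \cite{Li}
proved it for network coding on networks of unbounded size. Wydaeghe \cite{Wyd}
proved that the capacity of Gaussian networks is uncomputable, using
$\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}, and reviews recent results of this
kind for relay and interference channels. In those problems the network limits
what each node can learn. In ours, the two nodes may tell each other anything
over noiseless links.

We show that the least sum rate of A and B cannot be approximated within any
additive constant once ten rounds are allowed, even for Boolean functions and
sources of full support. Thus no computable quantity can take the place of
external information in Braverman's conjecture. The alphabets in our reduction
grow with the instance.

The proof starts from the undecidability of subgroup tests, due to Bowen,
Chapman, Lubotzky and Vidick \cite{BCLV,BCV}. We construct a function for which
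two letters of a block can share one transmission, and arrange that the pattern
of sharing must pass a given subgroup test. The converse has to cover protocols
that process the letters adaptively and in a secret order. For this we adapt the
density-restoring method of \cite{GLMWZ,GPW}. We also use the eigenvalue and
dictatorship arguments of \cite{ADFS,FKN}, and conditioning on a small random
set as in \cite{Mon}. The method of computing with small error and then
verifying the answer also appears in \cite{BM}.

Section~\ref{sec:def} gives the model and our notation. The results are stated
in Section~\ref{sec:res} and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:con} lists what remains open.

\section{Problem formulation and some definitions}
\label{sec:def}
\subsection{Problem formulation}
The pairs $(X_i,Y_i)$ are i.i.d.\ with distribution $p$ on a finite set
$\cX\times\cY$. Throughout, $p(x,y)>0$ for all $(x,y)$, and $f$ is defined on
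all of $\cX\times\cY$. We write $f^n$ for $f$ applied to each of $n$ letters.
Logarithms are to base 2, and $|\cdot|$ of a string is its length in bits.

In each round of a {\it $J$-round scheme} of length $n$, A and B each send a
message to C, and then C broadcasts a message. A message is a function of the
observation of its sender, if any, and of the messages that the sender has
received. It belongs to a prefix free code determined by the earlier messages
known to both its sender and its recipients. The scheme is {\it zero-error} if
A and B recover $f^n(X^n,Y^n)$ for every input. Its rates $R_A,R_B,R_C$ are the
expected numbers of bits sent by the three nodes, divided by $n$. Let
$\cR_J(f,X,Y)$ be the closure of the set of rate-triples of zero-error
$J$-round schemes. For $J=\infty$ any finite number of rounds is allowed. Define
\[
R_J^*(f,p)=\inf\{R_A+R_B:(R_A,R_B,R_C)\in\cR_J(f,X,Y)\}.
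\]

A {\it protocol} is a deterministic two-party protocol between A and B, given by
a finite binary tree. We denote its transcript by $\Pi$. It computes $f^n$ if
$\Pi$ determines $f^n$ on every input. The distribution-free amortized
zero-error complexity is
\[
\bar R(f)=\inf_n\frac1n\,\inf\,\max_{x^n,y^n}\E|\Pi|,
\]
where the inner infimum is over probability distributions on protocols that
compute $f^n$.

\subsection{Some definitions}
For a random variable $A$ with a finite alphabet of size $a$, the
{\it deficiency} of $A$ given $B$ is $\partial(A|B)=\log a-H(A|B)$. It is
nonnegative, it increases under further conditioning, and it equals $I(A;B)$
when $A$ is uniform. We use three standard inequalities. The first is
\begin{equation}
\textstyle\sum_i\partial(A_i|B)\le\partial(A_1,A_2,\ldots|B).\label{eq:super}
\end{equation}
Next, if $B$ determines a set $\cL$ containing at most a fraction $2^{-b}$ of
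the alphabet of $A$, then
\begin{equation}
b\Pr(A\in\cL)\le\partial(A|B)+1.\label{eq:list}
\end{equation}
Finally,
\begin{equation}
H(A|B)\le H(A|B_1,B)+H(A|B_2,B)+I(B_1;B_2|B).\label{eq:common}
\end{equation}

The elements of $[n]\times\{0,1\}$ are called {\it points}. For a point $z$, let
$\bar z$ be the other point with the same first coordinate.

\begin{definition}
A {\it permutation system} consists of an integer $d$, a set
$\cT\subseteq[d]^3$ and a nonempty family $\cA$ of subsets of $\{2,\ldots,d\}$.
Given permutations $\pi_1,\ldots,\pi_d$ of $[n]\times\{0,1\}$, a point $z$ is
{\it satisfied} if
\begin{enumerate}[i)]
\item $\pi_1(z)=\bar z$,
\item $\pi_c(z)=\pi_a(\pi_b(z))$ for all $(a,b,c)\in\cT$, and
\item there is $A_z\in\cA$ such that $\pi_a(z)=z$ for all $a\in A_z$.
\end{enumerate}
A {\it solution} is a choice of $n$ and of permutations that satisfies every
point.
\end{definition}

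\begin{definition}
In a {\it certification task}, A holds $(\nu,X')$ and B holds $(\nu,Y')$, where
$\nu,X',Y'$ are independent uniform binary strings. There is a finite set of
{\it certificates}. Each has a test that A can apply to its input and a test
that B can apply to its input. A certificate is {\it valid} if it passes both,
and every $(\nu,X',Y')$ must have a valid certificate. An $n$-letter protocol
for the task is one whose transcript determines a valid certificate for each of
$n$ independent inputs.
\end{definition}

\section{Summary of Results}
\label{sec:res}

\begin{theorem}
\label{thm:main}
There is an algorithm that takes a Turing machine $\cM$ and a positive integer
$\Delta$, and outputs finite alphabets $\cX,\cY$, a rational distribution $p$ of
full support, a function $f:\cX\times\cY\to\{0,1\}$ and an integer $R$ with the
following properties.
\begin{enumerate}[(i)]
\item If $\cM$ halts, then $R_{10}^*(f,p)\le R$ and $\bar R(f)\le R$.
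\item If $\cM$ does not halt, then $\bar R(f)\ge R_\infty^*(f,p)\ge R+\Delta$.
\end{enumerate}
\end{theorem}

In the next theorem, an instance is a Boolean function and a rational
distribution of full support, on arbitrary finite alphabets.

\begin{theorem}
\label{thm:cons}
Fix a positive integer $\Delta$ and $J\in\{10,11,\ldots\}\cup\{\infty\}$.
\begin{enumerate}[(i)]
\item No algorithm approximates $R_J^*(f,p)$ to within $\Delta$ bits on all
instances. The same holds for $\bar R(f)$.
\item For every computable function $n(f,p)$, there is an instance on which
every zero-error scheme of length at most $n(f,p)$, with any number of rounds,
has $R_A+R_B>R_{10}^*(f,p)+\Delta$.
\end{enumerate}
\end{theorem}

Part (i) excludes every general characterization of $\cR_J(f,X,Y)$, $J\ge10$,
from which the least sum rate can be evaluated numerically. An example would be
a minimum of a combination of entropies over test channels with computably
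bounded alphabets.

\section{Proofs of the results}
\label{sec:proofs}
Theorem~\ref{thm:main} rests on nine lemmas. Lemmas~\ref{lem:relay}--\ref{lem:function}
reduce it to a statement about permutation systems and certification tasks. We
then define a task. Lemma~\ref{lem:achieve} gives a protocol for it, and
Lemmas~\ref{lem:order}--\ref{lem:converse} give the converse.

\subsection{Three reductions}

\begin{lemma}
\label{lem:relay}
For each $n$, the least value of $n(R_A+R_B)$ over zero-error schemes of length
$n$ equals the least value of $\E|\Pi|$ over protocols that compute $f^n$. In
particular, $\bar R(f)\ge R_\infty^*(f,p)$.
\end{lemma}
\begin{IEEEproof}
The messages of A and B in a scheme determine the broadcasts, so they form the
transcript of a protocol. The inputs with a given transcript form a rectangle.
On it, the output of A depends only on $x^n$ and that of B only on $y^n$. Both
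equal $f^n$, so $f^n$ is constant on the rectangle. This is the argument of
\cite[Theorem~2]{RD14}. Conversely, any protocol can be run through a relay that
forwards its bits. The last claim follows by averaging over $p$ and fixing the
random choice of the protocol.
\end{IEEEproof}

We use the following result. It is \cite[Theorem~7.3]{BCLV} combined with
\cite[Theorem~1.1]{BCV}, with all challenges of the subgroup test merged into
one.

\begin{fact}
\label{fact:bclv}
From a Turing machine $\cM$ one can compute a finite set $\cW_0$ of words in
finitely many generators and their inverses, a family $\cA_0$ of subsets of
$\cW_0$, and a rational $\gamma_0>0$ with the following property. Assign
permutations of a nonempty finite set to the generators. Call an element
accepted if the set of words of $\cW_0$ that fix it belongs to $\cA_0$. If $\cM$
halts, then in some assignment every element is accepted. Otherwise, in every
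assignment at least a fraction $\gamma_0$ of the elements is not accepted.
\end{fact}

\begin{lemma}
\label{lem:system}
From $\cM$ one can compute a permutation system and a rational $\gamma>0$ such
that the system has a solution if $\cM$ halts, and otherwise every choice of $n$
and of permutations leaves at least a fraction $\gamma$ of the points
unsatisfied.
\end{lemma}
\begin{IEEEproof}
Add the empty word to $\cW_0$ and to each member of $\cA_0$, and then add
$\emptyset$ to $\cA_0$. This makes $\cA_0$ nonempty without changing acceptance.
Introduce new generators $j$ and $g_{w,i}$ for $w\in\cW_0$ and $i\in[3]$, and
put $w^{(i)}=g_{w,i}^{-1}\,j\,g_{w,i}\,w$. The indices of the system are the
generators, their inverses, and all substrings of the words $w$ and $w^{(i)}$.
The word $j$ has index 1. The set $\cT$ contains $(u,u',uu')$ whenever $uu'$ is
an index, and $(g,g^{-1},\text{empty word})$ for each generator $g$. A member of
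$\cA$ consists of a set $A\in\cA_0$ together with one word $w^{(i)}$ for each
$w\in\cW_0\setminus A$.

Suppose that $\cM$ halts. Take two disjoint copies of an assignment in which all
elements are accepted, and let $j$ exchange them. For each $w$, color the points
moved by $w$ with three colors so that $z$ and $w(z)$ differ in color. The pairs
$\{z,w(z)\}$ with $z$ of color $i$ are disjoint, so they extend to an involution
without fixed points. Choose $g_{w,i}$ so that this involution is
$g_{w,i}^{-1}jg_{w,i}$. Then $w^{(i)}$ fixes the points of color $i$, and we
have a solution.

Now suppose that at most a fraction $\gamma$ of the points is unsatisfied.
Evaluate each word at the permutations given to the generators. By induction on
length, the result for an index $u$ of length $l$ differs from $\pi_u$ on at
most a fraction $3(l+1)\gamma$ of the points. Each conjugate of $j$ fixes at
most a fraction $\gamma$. Outside these exceptional sets, a point fixed by
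$w^{(i)}$ is not fixed by $w$, so every satisfied point is accepted. For a
computable $\gamma$ that is small enough, Fact~\ref{fact:bclv} then implies that
$\cM$ halts.
\end{IEEEproof}

\begin{lemma}
\label{lem:function}
From a certification task one can compute a Boolean function $f$, a rational $p$
of full support and an integer $R_0$ with the following properties. Here $C_0$
is an absolute integer constant.
\begin{enumerate}[(i)]
\item If every $n$-letter protocol for the task has $H(\Pi)\ge n\rho$, for every
$n$, then $R_\infty^*(f,p)\ge R_0+\rho-1$.
\item Suppose that some $n_0$-letter protocol for the task has six rounds of
fixed-length messages and total length $n_0\rho$, where $\rho\ge3|\nu|$. Then
$R_{10}^*(f,p)$ and $\bar R(f)$ are at most $R_0+\rho+C_0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Add certificates $(i,b)$, for which A tests that bit $i$ of its $\nu$ is $b$,
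and B tests that bit $i$ of its $\nu$ is $1-b$. These are never valid when both
nodes hold the same $\nu$. Let $\Omega$ be the enlarged set of certificates, and
put
\[
\Lambda=|\nu|+|X'|+|Y'|,\qquad \Lambda_0=2(|\Omega|+1)\Lambda,\qquad
R_0=(|\Omega|-1)\Lambda+\Lambda_0 .
\]
Let $\theta=(\theta_\omega)_{\omega\in\Omega}$ consist of independent uniform
$\Lambda$-bit strings, and let $\theta_0$ be an independent uniform
$\Lambda_0$-bit string. Define
\[
X=(\nu,\theta,\theta_0,X'),\qquad Y=(\tilde\nu,\tilde\theta,\tilde\theta_0,Y').
\]
With probability $1-\eta$, the triple $(\tilde\nu,\tilde\theta,\tilde\theta_0)$
is a copy of $(\nu,\theta,\theta_0)$. Otherwise it is drawn afresh, and we call
the letter {\it disturbed}. Here $\eta>0$ is a small rational, so $p$ has full
support. Let $f=1$ exactly when both of the following hold.
\begin{enumerate}[a)]
\item Some $\omega\in\Omega$ passes the tests on $(\nu,X')$ and
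$(\tilde\nu,Y')$, and $\theta,\tilde\theta$ agree outside coordinate $\omega$.
\item Either $\theta\ne\tilde\theta$ or $\theta_0=\tilde\theta_0$.
\end{enumerate}
Note that $f=1$ on undisturbed letters.

{\it Proof of Part (i):} Take a protocol that computes $f^n$. The rectangle of a
transcript projects, on each undisturbed letter, to a rectangle on which $f=1$.
Consider the values of $(\theta,\theta_0)$ that occur on both sides of this
projection. By a) and b), any two of them differ in exactly one coordinate of
$\theta$. This must be the same coordinate $\omega$ for all pairs, so there are
at most $2^\Lambda$ such values. Suppose that there are at least two. Pair the
actual input of either node with an input on the other side that has a different
one of these values. Condition a) shows that $\omega$ passes the test of that
node. Thus $\omega$ is a valid certificate determined by the transcript.

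Let $\Sigma$ consist of the disturbed positions and their letters. Let $n_1$ be
the number of undisturbed letters with only one such value. Then
\[
H(\Pi)\ge I(\Pi;\theta^n,\theta_0^n|\Sigma)+H(\Pi|\Sigma,\theta^n,\theta_0^n)
\ge(1-\eta)nR_0+\Lambda\,\E n_1+H(\Pi|\Sigma,\theta^n,\theta_0^n).
\]
Fix $(\Sigma,\theta^n,\theta_0^n)$, and let the nodes also announce
$(\nu,X',Y')$ on those $n_1$ letters. This is a protocol for the task on the
undisturbed letters. Hence the last two terms add up to at least
$(1-\eta)n\rho$. We have $\E|\Pi|\ge H(\Pi)$ and $\rho\le\Lambda$. So Part (i)
follows from Lemma~\ref{lem:relay} when $\eta(R_0+\Lambda)\le1$.

{\it Proof of Part (ii):} The relay forwards all messages. In the first round, A
conveys $(\nu,\theta,\theta_0)^n$ to B with a Slepian--Wolf code \cite{SW} whose
error probability tends to zero. In the next six rounds, the nodes run the given
protocol on groups of $n_0$ letters, with B using its estimate of $\nu^n$. This
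names a certificate $\omega$ for each letter.

Three rounds of verification follow. First, A announces $\theta_0$ and all
coordinates of $\theta$ except $\omega$, using $R_0$ bits per letter. Next, each
node flags the letters on which its own input fails the test of $\omega$ or
disagrees with the announcement. Finally, the nodes exchange the flagged letters
in full. On every other letter $f=1$, so there is no error. The flags cost two
bits per letter. For a small computable $\eta$ and large $n$, the first and last
rounds together cost at most one bit per letter.

For $\bar R(f)$ we use the public-coin hashing protocol of \cite{FKNN}. Given
$n$ pairs of strings, it uses $O(n)$ expected bits, whatever their length, to
mark the unequal pairs. It never marks an equal pair, and the probability that
it misses any unequal pair tends to zero. Apply it to $(\theta,\theta_0)$ and
then to $\nu$.

On a letter marked in the first application, exchange everything except
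$\theta_0$ and $\tilde\theta_0$. This costs at most $\Lambda_0$ bits. It
determines $f$, because $\theta=\tilde\theta$ now implies
$\theta_0\ne\tilde\theta_0$. On a letter marked only in the second application,
A sends $\nu$ and B names a valid certificate $(i,b)$, at a cost of at most
$3|\nu|$ bits. On the unmarked letters run the given protocol, and exchange the
fewer than $n_0$ leftover letters in full. Then verify all named certificates as
above. For every input, the expected cost is at most $n(R_0+\rho+O(1))$ when $n$
is large.
\end{IEEEproof}

\subsection{A certification task for a permutation system}
Fix a permutation system, an integer $\lambda\ge10$ and a large power of two
$k$. Put
\[
\F=\F_{2^k},\qquad q=k^2,\qquad K=k^4,\qquad L=3d+|\cT|,\qquad\beta=3L+2 .
\]
We identify $\F_q$ with some subset of $\F$. Elements of $\F$ are called
symbols. For a vector of symbols $E$, write $E(x)=\sum_{i\ge1}E^{(i)}x^i$. We
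describe one letter of the task. Some of its variables are parts of $\nu$. The
others are {\it hidden variables}, whose values the certificate chooses in
masked form.

{\it Links and slots.} A letter has two points. Each point $z$ has two
{\it labels} $N_z^0,N_z^1\in\F$, which are parts of $\nu$, and hidden variables
$\phi_z^{a,0},\phi_z^{a,1}\in\F$ for $a\in[d]$. There are $L$ {\it links}, three
for each $a\in[d]$ and one for each $(a,b,c)\in\cT$:
\[
\begin{array}{ll}
(a,0):\ N^0\to\phi^{a,0},\qquad & (a,2):\ (N^0,N^1)\to(\phi^{a,0},\phi^{a,1}),\\[1mm]
(a,1):\ N^1\to\phi^{a,1}, & (a,b,c):\ (N^0,\phi^{a,1})\to(\phi^{b,0},\phi^{c,1}).
\end{array}
\]
Number them $l=1,\ldots,L$. For each point and each link $l$ there are two
{\it slots}.
\begin{itemize}
\item The {\it original} $r$ has a {\it tag} of $\lambda+3l$ symbols, which is
part of $\nu$, and a hidden {\it offset} $U_r\in\F$. Its {\it content} $E_r$ is
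its tag followed by the left side of the link at this point.
\item The {\it copy} $s$ has a hidden tag of $\lambda+3l$ symbols, and a table
of {\it pads} $Z_s:\F_q\to\F$, which is part of $\nu$. Its content $E_s$ is its
hidden tag followed by the right side of the link at this point.
\end{itemize}
Thus $\nu=(N,Z)$, where $N$ consists of the labels and the tags of the
originals. Each content has at most $\lambda+\beta$ symbols. A slot {\it uses}
the hidden variables in its content, and its offset if it has one.

{\it Private inputs.} Let $h$ be the total number of bits in the hidden
variables. A and B have private masks $M^A,M^B\in\{0,1\}^h$. A certificate
contains two $h$-bit strings, one for each node. A node {\it reads} the hidden
variables by adding its mask to its string. An {\it item} is a slot together
with a pair of masked values, one for each node, of the hidden variables that
the slot uses. A certificate thus {\it selects} one item for each slot. For
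every item $e$, B has a private {\it pointer} $P_e\in\{0,1\}^K$ and A has a
private table $T_e:\{0,1\}^K\to\F_q$. So $X'=(M^A,T)$ and $Y'=(M^B,P)$.

{\it Certificates.} Besides the two masked strings, a certificate lists for each
slot $u$ a pointer, a {\it challenge} $Q_u\in\F_q$, a fingerprint in $\F_q$ and
a value $W_u\in\F$. It also lists $v_s\in\F_q$ for each copy $s$, and
$A_z\in\cA$ for each point $z$. The tests are as follows.
\begin{enumerate}[(T1)]
\item For the item $e$ selected for $u$, B tests that the listed pointer is
$P_e$, and A tests that $T_e$ maps the listed pointer to $Q_u$.
\item Each node takes its reading of the hidden variables used by $u$, and
regards it as the coefficients of a polynomial over $\F_q$. It tests that the
value at $Q_u$ is the listed fingerprint.
\item With its own reading, B tests for all originals $r$ and copies $s$ that
\[
W_r=U_r+E_r(Q_r),\qquad W_s=Z_s(Q_s)+E_s(v_s).
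\]
\item With its own reading, B tests that $\phi_z^{1,0}=N_{\bar z}^0$, and that
$\phi_z^{a,0}=N_z^0$ for all $a\in A_z$.
\end{enumerate}
Every input has a valid certificate: give both nodes the same reading, chosen to
satisfy (T4), and fill in the rest from (T1)--(T3). Define
\[
\rho_k=2h+4LK+2Lk .
\]
This pays for the masked strings, the pointers, and only half of the values
$W_u$.

\begin{lemma}
\label{lem:achieve}
If the system has a solution on $[n_0]\times\{0,1\}$, then the task has an
$n_0$-letter protocol with six rounds of fixed-length messages and total length
$n_0(\rho_k+16L\log k)$.
\end{lemma}
\begin{IEEEproof}
Pair the copy of link $(a,i)$ at $z$ with the original of that link at
$\pi_a(z)$. Pair the copy of link $(a,b,c)$ at $z$ with the original of that
link at $\pi_b(z)$. Put $\phi_z^{a,i}=N^i_{\pi_a(z)}$, and give each copy the
tag of its partner. Then partners have equal contents, and (T4) holds with the
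sets $A_z$ of the solution. Both nodes know these values.

In three rounds, the nodes announce these values in masked form, B announces the
pointers of the copies, and A announces their challenges. For each pair $(r,s)$,
now put $U_r=Z_s(Q_s)$. In three more rounds, the nodes announce the masked
offsets, B announces the pointers of the originals, and A announces their
challenges, their values $W_r$ and all fingerprints. With $v_s=Q_r$ we have
$W_s=W_r$, so nothing more has to be sent.
\end{IEEEproof}

\subsection{The converse for the task}
Throughout this subsection we fix an $n$-letter protocol for the task with
\begin{equation}
H(\Pi)\le n(\rho_k+\sqrt k).\label{eq:cheap}
\end{equation}
We show that it must pair the slots essentially as in Lemma~\ref{lem:achieve}.

The symbols $\nu,N,Z,M^A,M^B,T,P$ now refer to the whole block, and
$\xi=(\nu,M^A,M^B)$. There are $m=2Ln$ originals and $m$ copies. We use $r$ for
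originals, $s$ for copies and $u$ for either. Let $V_u$ and $V_u'$ be the
readings by B and by A of the hidden variables used by $u$. Unless stated
otherwise, hidden variables and contents have the values read by B.

The notations $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$, with the system,
$\lambda$ and a parameter $\delta$ introduced below held fixed. They are uniform
in $n$, in the protocol and in the sets $S$ below. Each $o(1)$ is at most a
computable constant times a fixed negative power of $\log k$.

The first lemma gives an order of the slots in which the hidden variables of
each slot are essentially fixed while its challenge is still unknown.

\begin{lemma}
\label{lem:order}
There are a random variable $G$ that determines $\Pi$, an order $<$ of the slots
determined by $G$, and functions $\Gamma_u$ of $G$, with the following
properties. The variable $\Gamma_u$ determines $u$, its position in the order,
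its selected item, and $(\Gamma_{u'},Q_{u'})$ for all $u'<u$. Moreover,
\begin{align}
\textstyle\sum_u\partial(Q_u|\xi,\Gamma_u)&=O(n),\label{eq:fresh}\\
\textstyle\sum_uH(V_u|\nu,\Gamma_u)&=o(nk),\label{eq:commit}\\
I(G;\nu)&\le mk+o(nk).\label{eq:leak}
\end{align}
\end{lemma}

Since $\Gamma_u$ determines $u$ and its position, such sums can be taken either
over slots or over positions. We may therefore apply the chain rule along the
random order.

\begin{IEEEproof}
{\it Step 1: Declaring items.} Let an observer follow the protocol and ask
questions about $P$. The history consists of the bits and the answers so far.
After each bit, the observer repeats the following as long as possible. It takes
the first nonempty set $I$ of undeclared items and value $y$ such that
\[
\Pr(P_I=y\,|\,\text{history})>2^{-K|I|/2}.
\]
It asks whether $P_I=y$, and if so it {\it declares} the items in $I$. Each
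question declares an item or rules out a value of $P$, so this stops. Step $t$
consists of the $t$-th bit and the questions that follow it. Let $G_t$ be the
history after step $t$, and let $G$ be the final history. Then $G$ is a function
of $(\Pi,P)$, and
\begin{equation}
\Pr(P_I=y\,|\,G_t)\le2^{-K|I|/2}\quad\text{for all sets $I$ of undeclared
items and all $y$.}\label{eq:dense}
\end{equation}
Every selected item is eventually declared, since $\Pi$ determines its pointer.

Let $D$ be the number of declared items. A question whose answer is yes with
probability $a$ has entropy at most $a\log(1/a)+2a\le a|I|(K/2+2)$. Hence
\[
K\,\E D\le I(G;P)\le H(G)\le H(\Pi)+(K/2+2)\,\E D,
\]
and so $\E D=O(n)$. The transcript determines $2m$ pointers, so
$I(\Pi;P)\ge2mK$. As $P$ is independent of $(\xi,T)$, \eqref{eq:cheap} gives
\begin{equation}
I(G;\xi,T)\le H(\Pi|P)\le2hn+mk+n\sqrt k=O(nk).\label{eq:budget}
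\end{equation}

{\it Step 2: Few challenges are known at declaration.} Let $\cU$ contain each
item independently with probability $1/k$. Write $T_{-e}$ for the tables of the
items outside $\cU\cup\{e\}$. The quantity $I(T_e;G|\xi,T_{-e})$ does not depend
on whether $e\in\cU$. Its sum over $e\in\cU$ is $O(nk)$, by \eqref{eq:super} and
\eqref{eq:budget}. We can therefore fix $\cU$ so that
\[
\textstyle\sum_eI(T_e;G|\xi,T_{-e})=O(nk^2),
\]
and so that the expected number of declared items in $\cU$ is $O(n/k)$.

For $e\notin\cU$ and $y\in\{0,1\}^K$, say that $(e,y)$ is {\it exposed} at the
first step $t$ at which the conditional distribution of $T_e(y)$ given
$(\xi,T_{-e},G_t)$ has entropy below $\log q-1$. Deficiency increases under
conditioning, so this happens with probability at most
$\partial(T_e(y)|\xi,T_{-e},G)$. By \eqref{eq:super}, the expected number of
exposed pairs is $O(nk^2)$.

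Given $\xi$ and the history, $T$ and $P$ are independent. So only the bits of A
change the conditional distribution of $T$. It follows that
$(\xi,T,G_{t-1})$ determines the pairs exposed up to and including step $t$.
List the exposed pairs in order of exposure, breaking ties by a fixed rule, and
record in one bit for each whether $y=P_e$. Let $\zeta$ consist of $\xi$, $T$
and this string. The string has expected length $O(nk^2)$, so
$I(G;\zeta)=O(nk^2)$.

Call an item $e$ {\it spoiled} if it is declared at some step $t$ and $(e,P_e)$
is exposed no later than step $t$. Let $I_t$ be the set of spoiled items
declared at step $t$. Their pointers can be deduced from $(\zeta,G_{t-1})$. So,
given $(G_t,I_t)$, the variable $\zeta$ is confined to those values that,
together with $G_{t-1}$, force $P_{I_t}$ to take its declared value. By
\eqref{eq:dense}, this set of values has probability at most $2^{-K|I_t|/2}$
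given $G_{t-1}$. Hence
\[
I(\zeta;G_t,I_t|G_{t-1})\ge(K/2)\,\E|I_t| .
\]
Given $G_t$, the set $I_t$ is specified by one bit per item declared at step
$t$. Summing over $t$ gives $(K/2)\sum_t\E|I_t|\le I(\zeta;G)+\E D$. Thus the
expected number of spoiled items is $O(n/k^2)$.

{\it Step 3: The order.} Let $e_1,e_2,\ldots$ be the items in order of
declaration, with a fixed rule for ties. Let $G^{(i)}$ be the history after the
step that declares $e_i$, or $G$ if $i>D$. Put $\tilde Q_i=T_{e_i}(P_{e_i})$ if
$i\le D$ and $e_i\notin\cU$. Otherwise let $\tilde Q_i$ be an independent uniform
element of $\F_q$. In the first case, $T_{-e_i}$ and $G^{(i)}$ determine all
earlier $\tilde Q$'s except these independent ones. Given
$(\xi,T_{-e_i},G^{(i)})$, the deficiency of $\tilde Q_i$ is at most 1 unless
$e_i$ is spoiled. Therefore
\[
\textstyle\sum_i\partial(\tilde Q_i|\xi,G^{(i)},\tilde Q_{<i})
\le\E D+O(n/k^2)\log q=O(n).
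\]
Let $\alpha$ record which of $e_1,\ldots,e_D$ are selected, and the challenges
of the selected items that lie in $\cU$. It is a function of $G$, and
$H(\alpha)=O(n)$. By the chain rule, conditioning on $\alpha$ increases the last
sum by at most $H(\alpha)$.

Order the slots as their selected items are declared. If $e_i$ is selected for
$u$, put $\Gamma_u=(\alpha,G^{(i)},(Q_{u'})_{u'<u})$. This is a function of
$(\alpha,G^{(i)},\tilde Q_{<i})$. Also $Q_u=\tilde Q_i$ unless $e_i\in\cU$, and
those exceptions contribute $O(n/k)\log q$. This proves \eqref{eq:fresh}.

{\it Step 4: The hidden variables.} If $V_u\ne V_u'$, their fingerprints agree
at only $O(k)$ of the $k^2$ challenges, and these challenges are determined by
$(\xi,\Gamma_u)$. By (T2), \eqref{eq:list} and \eqref{eq:fresh}, the expected
number of slots with $V_u\ne V_u'$ is $o(n)$.

Given $(\nu,G^{(i)})$, the masks $M^A$ and $M^B$ are independent, and so are the
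two readings of $e_i$. Call the reading of B {\it rare} if its conditional
probability is below $1/k$. The probability that it is rare and equals the
reading of A is at most $1/k$. Since $\E D=O(n)$, the expected number of slots
with $V_u$ rare or different from $V_u'$ is $o(n)$. At most $k$ readings are not
rare, and a reading has $O(k)$ bits. Hence
$\sum_uH(V_u,V_u'|\nu,\Gamma_u)=o(nk)$, which gives \eqref{eq:commit}.

Every hidden variable is used by some slot. So the last bound also gives
$I(G;M^A,M^B|\nu)\ge2hn-o(nk)$. Subtracting this from \eqref{eq:budget} proves
\eqref{eq:leak}.
\end{IEEEproof}

Next we show that the pads account for essentially all the information in
\eqref{eq:leak}. Write $\hat Z_s=Z_s(Q_s)$. For a fixed set $S$ of copies, let
$\bar S$ be the set of the other copies. For an original $r$ define
\[
\cP_r=\bigl(v_{\bar S},\Gamma_r,(W_u)_{u<r,\,u\notin S}\bigr),\qquad
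\cH_r=\bigl(\cP_r,(E_s,\hat Z_s)_{s<r,\,s\in S}\bigr).
\]
The variable $\cP_r$ is a function of $G$. By (T3), $\cH_r$ is a function of
$(G,E_S)$, and it is also a function of $(\xi,\Gamma_r,v_{\bar S})$.

\begin{lemma}
\label{lem:pads}
We have $I(G;N)=o(nk)$. For every $S$,
\[
\textstyle\sum_rH(W_r|\cH_r)=o(nk),\qquad\sum_rH(W_r|\cP_r)\le|S|k+o(nk).
\]
\end{lemma}
\begin{IEEEproof}
Put $\cK_s=(N,\Gamma_s,(V_u)_{u\le s},(\hat Z_{s'})_{s'<s})$, and let $v$, $V$
and $\hat Z$ denote the whole families. We first prove
\begin{equation}
\textstyle\sum_s\partial(\hat Z_s|\cK_s,Q_s,v)=o(nk).\label{eq:pad}
\end{equation}
By \eqref{eq:super} and \eqref{eq:leak},
\[
\textstyle\sum_s\sum_{x\in\F_q}\partial(Z_s(x)|\cK_s)\le I(Z;N,G,V,\hat Z)=O(nk).
\]
Call $x$ {\it predictable} for $s$ if the actual value of $Z_s(x)$ has
conditional probability above $2^{-k+k/\log k}$ given $\cK_s$. By
\eqref{eq:list}, the expected number of predictable pairs $(s,x)$ is
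$O(nk\log k)$. So, in expectation, only $o(n)$ copies have more than $k^{3/2}$
predictable elements. These elements are determined by $(\xi,\Gamma_s)$. By
\eqref{eq:list} and \eqref{eq:fresh}, the expected number of copies with $Q_s$
predictable is $o(n)$. Since
$\Pr(\hat Z_s=w,Q_s=x|\cK_s)\le\Pr(Z_s(x)=w|\cK_s)$, it follows that
$\sum_sH(\hat Z_s,Q_s|\cK_s)\ge mk-o(nk)$. Moving $Q_s$ into the condition costs
at most $m\log q$ in total. By the chain rule, adding $v$ to the condition costs
at most $H(v)\le m\log q$. This proves \eqref{eq:pad}.

For any variable $\cK$ let $\Phi(\cK)=I(G;\nu|\cK)\ge0$. The chain rule gives
\begin{align*}
\Phi(\cK,A)&\le\Phi(\cK)+H(A|\nu,\cK)&&\text{for every $A$,}\\
\Phi(\cK,A)&=\Phi(\cK)-H(A|\cK)+H(A|\nu,\cK)\le\Phi(\cK)
&&\text{if $(G,\cK)$ determines $A$.}
\end{align*}
Start with $\cK=v_{\bar S}$ and go through the slots in order. At slot $u$,
first add $(\Gamma_u,Q_u)$ to $\cK$, which does not increase $\Phi$. If
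$u\in S$, add $E_u$ and then $\hat Z_u=W_u-E_u(v_u)$. Otherwise add $W_u$. The
terms $H(A|\nu,\cK)$ for these additions sum to $o(nk)$, by \eqref{eq:commit}.

At a copy $s$, the term $H(A|\cK)$ for $A=\hat Z_s$ or $A=W_s$ is at least
$H(\hat Z_s|\cK_s,Q_s,v)$. Indeed, $(\cK_s,Q_s,v)$ determines both the current
$\cK$ and $E_s(v_s)$. At an original $r$, the term is
$H(W_r|\cH_r,Q_r)\ge H(W_r|\cH_r)-\log q$. By \eqref{eq:pad},
\[
\textstyle I(G;\nu)\ge mk+\sum_rH(W_r|\cH_r)-o(nk).
\]
With \eqref{eq:leak} this gives the bound for $\cH_r$. If we omit the additions
of $E_u$ and $\hat Z_u$ for $u\in S$, the copies contribute
$(m-|S|)k-o(nk)$, and we get the bound for $\cP_r$. Finally, take $S=\emptyset$
and include $N$ in $\cK$ from the start. This gives $I(G;\nu|N)\ge mk-o(nk)$,
and so $I(G;N)=o(nk)$.
\end{IEEEproof}

The next lemma says that the contents of any $|S|$ copies nearly determine the
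contents of about $|S|$ originals, and that $G$ identifies these originals.

\begin{lemma}
\label{lem:key}
For every fixed set $S$ of copies there are a set $F(S)$ of originals,
determined by $G$, and lists $\cL_r(S)$ of size at most $2^{o(k)}$, determined
by $(G,E_S)$, with the following property. If
$F'(S)=\{r\in F(S):E_r\in\cL_r(S)\}$, then
\[
|S|-o(n)\le\E|F'(S)|\le\E|F(S)|\le|S|+10m/\lambda+o(n).
\]
\end{lemma}
\begin{IEEEproof}
Choose $\epsilon=o(1)$ so that $\sum_rH(W_r|\cH_r)\le\epsilon^2nk$ for all $S$.
Let $\ell_r$ be the number of symbols in $E_r$. The polynomial
$g_r(x)=U_r+E_r(x)$ has degree at most $\ell_r$, and $g_r(Q_r)=W_r$. Let $p_r$
and $p_r'$ be the conditional distributions of $W_r$ given $\cH_r$ and given
$\cP_r$. Put
\[
B_r=\{x\in\F_q:p_r(g_r(x))\ge2^{-\epsilon k}\},\qquad
B_r'=\{x\in\F_q:p_r'(g_r(x))\ge2^{-(1-5/\lambda)k}\}.
\]
Both sets are determined by $(\xi,\Gamma_r,v_{\bar S})$.

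Define $F(S)=\{r:Q_r\notin B_r'\}$. Membership depends only on $p_r'(W_r)$, so
$F(S)$ is determined by $G$. The upper bound on $\E|F(S)|$ follows from
Lemma~\ref{lem:pads} and Markov's inequality.

Consider the polynomials of degree at most $\ell_r$ that take values of
$p_r$-probability at least $2^{-\epsilon k}$ at more than $\ell_r$ elements of
$\F_q$. By interpolation there are at most
$(q2^{\epsilon k})^{\ell_r+1}=2^{o(k)}$ of them. Let $\cL_r(S)$ list their
vectors of nonconstant coefficients. Then $E_r\in\cL_r(S)$ whenever
$|B_r|>\ell_r$. So every original outside $F'(S)$ falls under one of three
cases.

Case 1: $Q_r\notin B_r$. By Markov's inequality, the expected number of such $r$
is at most $\epsilon n$.

Case 2: $|B_r'|>\ell_r$. Then $g_r$ lies in a list determined by $G$ whose size
is at most $(q2^{(1-5/\lambda)k})^{\ell_r+1}\le2^{(\ell_r-3)k}$. The tag of $r$
has at least $\ell_r-2$ symbols, so it is confined to a fraction $2^{-k}$ of its
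alphabet. By \eqref{eq:super} and \eqref{eq:list}, the expected number of such
$r$ is at most $(I(G;N)+m)/k=o(n)$.

Case 3: $Q_r$ lies in one of the sets $B_r,B_r'$ that has at most $\ell_r$
elements. By \eqref{eq:fresh} and the chain rule,
\[
\textstyle\sum_r\partial(Q_r|\xi,\Gamma_r,v_{\bar S})\le|\bar S|\log q+O(n).
\]
Apply \eqref{eq:list} with $b=\log q-O(1)$. The expected number of such $r$ is
at most $|\bar S|+o(n)$.

Hence $\E|F'(S)|\ge m-|\bar S|-o(n)=|S|-o(n)$.
\end{IEEEproof}

For a set $I$ of originals, let $\tau_I$ denote $I$ together with the first
$\lambda$ symbols of the tags of its members. For a random set $I$,
Lemmas~\ref{lem:pads} and \ref{lem:key} give
\begin{equation}
H(\tau_I|G)\ge\lambda k\,\E|I|-o(nk),\qquad
H(\tau_I|G,E_S)=o(nk)\ \text{ if }I\subseteq F'(S).\label{eq:tags}
\end{equation}
For the first bound, these symbols of all the tags have entropy
$\lambda km-o(nk)$ given $G$, and those outside $I$ account for at most
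$\lambda k(m-\E|I|)$ of it. For the second, describe $I$ with $m$ bits and use
the lists.

\begin{lemma}
\label{lem:match}
Let $0<\delta\le1/3$, and let $S$ contain each copy with probability $\delta$,
independently of the other copies and of the inputs. If $\lambda$ is large
enough in terms of $L$ and $\delta$, and then $k$ is large enough, there is a
map $\sigma$ from originals to copies, determined by $G$, such that
\[
\E\,\bigl|\{r:E_r\notin\cL_r(S\cup\{\sigma(r)\})\}\bigr|\le\delta m .
\]
\end{lemma}
\begin{IEEEproof}
In this proof, $C$ denotes constants computable from $L$ and $\delta$. Let
$S_1,S_2$ be disjoint sets of copies. Applying \eqref{eq:tags} to
$I=F'(S_1\cup S_2)$ gives
$H(E_{S_1},E_{S_2}|G)\ge\lambda k(|S_1|+|S_2|)-o(nk)$. A content has at most
$\lambda+\beta$ symbols, so
\[
I(E_{S_1};E_{S_2}|G)\le\beta km+o(nk).
\]
Now apply \eqref{eq:common} and \eqref{eq:tags} to $\tau_I$ with
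$I=F'(S_1)\cap F'(S_2)$. This gives $\E|I|\le\beta m/\lambda+o(n)$. By
Lemma~\ref{lem:key},
\begin{equation}
\E|F(S_1)\cap F(S_2)|\le(\beta+20)m/\lambda+o(n).\label{eq:excl}
\end{equation}

Fix $G$ and $r$, and consider the Boolean function $\psi(S)=1[r\in F(S)]$.
Expand it in the orthonormal basis of products of the variables
$\chi_s=(1[s\in S]-\delta)/\sqrt{\delta(1-\delta)}$. Let $\mu$ be its mean, and
let $w$ be the sum of its squared coefficients of degree at least two. Put each
copy independently in $S_1$, in $S_2$ or in neither, with probabilities
$\delta$, $\delta$ and $1-2\delta$. Then $\E\chi_s(S_1)\chi_s(S_2)=-\kappa$,
where $\kappa=\delta/(1-\delta)$. Hence
\begin{align*}
\E\,\psi(S_1)\psi(S_2)&\ge\mu^2-\kappa(\mu-\mu^2-w)-\kappa^3w\\
&=(1+\kappa)(\mu-\delta)^2+\kappa(\mu-\delta)+(\kappa-\kappa^3)w .
\end{align*}
Average over $G$ and a uniform $r$. The average of $\mu$ is at least
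$\delta-o(1)$, by Lemma~\ref{lem:key}. So \eqref{eq:excl} shows that
$\varepsilon=(\mu-\delta)^2+w$ has average at most $C/\lambda+o(1)$.

We claim that there is a copy $\sigma(r)$ with
\begin{equation}
\Pr\nolimits_S\bigl(\psi(S)\ne1[\sigma(r)\in S]\bigr)\le C\varepsilon^{1/4}.
\label{eq:fkn}
\end{equation}
This is a weak form of the theorem of \cite{FKN}. We include a proof to show
that the constant is computable. We may assume that $\varepsilon$ is small. Let
$\psi_1=\mu+\sum_sa_s\chi_s$ be the part of $\psi$ of degree at most one. The
function $\psi_1^2-\psi_1=(\psi_1-\psi)(\psi_1+\psi-1)$ has $1$-norm at most
$C\sqrt\varepsilon$. Its $3$-norm is at most $C$, by Hoeffding's inequality and
$\sum_sa_s^2\le1$. By Cauchy--Schwarz, its squared $2$-norm is at most
$C\varepsilon^{1/4}$. Its coefficient at $\chi_s\chi_{s'}$ is $2a_sa_{s'}$, so
\[
\Bigl(\sum_sa_s^2\Bigr)\Bigl(\sum_sa_s^2-\max_sa_s^2\Bigr)
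\le\sum_{s\ne s'}a_s^2a_{s'}^2\le C\varepsilon^{1/4}.
\]
Here $\sum_sa_s^2=\mu-\mu^2-w\ge\delta/2$. Thus $\psi$ is within squared
distance $C\varepsilon^{1/4}$ of a function of one coordinate $\sigma(r)$. By
rounding, this function can be taken Boolean. Of the four such functions, only
$1[\sigma(r)\in S]$ has mean near $\delta$. This proves \eqref{eq:fkn}.

Given the inputs, $S\cup\{\sigma(r)\}$ is distributed as $S$ conditioned on
$\sigma(r)\in S$. So the probability that
$E_r\notin\cL_r(S\cup\{\sigma(r)\})$ is at most
\[
\delta^{-1}\bigl[\Pr(\sigma(r)\in S,\ r\notin F(S))+\Pr(r\in F(S)\setminus F'(S))\bigr].
\]
By \eqref{eq:fkn}, Jensen's inequality and Lemma~\ref{lem:key}, the sum over $r$
is at most $C\lambda^{-1/4}m+o(n)$. The lemma follows.
\end{IEEEproof}

\begin{lemma}
\label{lem:converse}
Given the system and a rational $\gamma>0$, one can compute $\lambda$ and $k_0$
such that the following holds for $k\ge k_0$. If an $n$-letter protocol for the
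task satisfies \eqref{eq:cheap}, then some permutations of $[n]\times\{0,1\}$
leave less than a fraction $\gamma$ of the points unsatisfied.
\end{lemma}
\begin{IEEEproof}
In this proof, $\epsilon_0$ is a small absolute constant, and $C$ denotes
constants computable from $L$ alone. Take $\delta$, $\lambda$, $S$ and $\sigma$
as in Lemma~\ref{lem:match}, with $\lambda>\beta+20/\delta$. Let $I_0$ be the
set of originals counted in that lemma.

{\it Step 1: Conditioning.} Put $G^+=(S,G,E_S,\tau_{F'(S)},I_0)$. By
Lemma~\ref{lem:pads} and \eqref{eq:tags},
\[
\partial(N|G^+)\le I(N;G)+H(E_S|S)+o(nk)\le(\lambda+\beta)k\delta m+o(nk).
\]
The symbols listed in $\tau_{F'(S)}$ account for at least
$\lambda k\delta m-o(nk)$ of this deficiency. Call each label and each tag of an
original a {\it block}, and discard the tags of $F'(S)\cup I_0$. By
\eqref{eq:super}, the other blocks have expected joint deficiency at most
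$\beta k\delta m+o(nk)$. Also $\E|F'(S)\cup I_0|\le3\delta m$. So we can fix a
value of $G^+$ for which at most $C\delta m$ blocks are discarded, and the rest
have deficiency at most $C\delta mk$. From now on, entropies are conditioned on
this value. It fixes $\sigma$ and the sets $A_z$.

Take a maximal family of disjoint sets $B$ of remaining blocks with
$\partial(B)>\epsilon_0k|B|$, and discard their members too. By
\eqref{eq:super}, this discards at most $C\delta m$ more blocks. Call the blocks
that are left {\it good}, and call an original good if its tag is good. For
large $k$,
\begin{equation}
\partial(B)\le\epsilon_0k|B|\ \text{ for every set $B$ of good blocks},\qquad
H(E_r|E_{\sigma(r)})\le\epsilon_0k\ \text{ for good $r$}.\label{eq:good}
\end{equation}
The second bound holds because $E_r$ lies in a list of size $2^{o(k)}$
determined by $G^+$ and $E_{\sigma(r)}$.

{\it Step 2: One permutation for each link.} Two good tags have entropy above
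$2\lambda k$, whereas a content has at most $\lambda+\beta<2\lambda$ symbols. By
\eqref{eq:good}, $\sigma$ is injective on good originals. A tag of link $l$ has
$\lambda+3l$ symbols, and a content of a lower link has at most $\lambda+3l-1$.
So $\sigma$ never lowers the link number of a good original. The link numbers of
all originals and of all copies have the same sum. Hence $\sigma$ raises the
link number of at most $C\delta m$ good originals.

Thus for each link $l$ there is a permutation $\hat\pi_l$ of the points with the
following property. For all but $C\delta m$ pairs $(l,z)$, the original of link
$l$ at $\hat\pi_l(z)$ is good, and $\sigma$ maps it to the copy of link $l$ at
$z$. Call $z$ {\it regular} if this holds for every $l$, and if the labels at
$z$, at $\bar z$ and at all $\hat\pi_l(z)$ are good. At most $C\delta m$ points
are not regular. Define $\pi_a=\hat\pi_{(a,2)}$.

{\it Step 3: The relations.} Write $A\prec A'$ if $H(A|A')$ is at most an
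absolute constant times $\epsilon_0k$, and $A\sim A'$ if this holds in both
directions. Call $A$ {\it full} if $\partial(A)$ satisfies such a bound. We use
the following two rules, a bounded number of times for each conclusion.
\begin{enumerate}[(R1)]
\item If $A\prec A'$, both have the same length and $A$ is full, then $A'$ is
full and $A\sim A'$. This follows from $H(A)+H(A'|A)=H(A')+H(A|A')$.
\item If $B_1,B_2$ are sets of at most three good blocks, $A\prec B_1$ and
$A\prec B_2$, then $A\prec B_1\cap B_2$. This follows from \eqref{eq:common},
\eqref{eq:good} and $I(B_1;B_2|B_1\cap B_2)\le\partial(B_1\cup B_2)$. In
particular, a good label $A$ with $A\prec B_1$ belongs to $B_1$.
\end{enumerate}

Let $z$ be regular and $i\in\{0,1\}$. The originals of links $(a,i)$ and $(a,2)$
that are matched to the copies at $z$ have contents made of good blocks. By
(R1), $\phi_z^{a,i}$ is full, and $\phi_z^{a,i}\prec E_r$ for both of these
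originals $r$. By (R2), the two contents must share a block, and this block can
only be $N^i_{\pi_a(z)}$. Rules (R2) and (R1) now give
\begin{equation}
\phi_z^{a,i}\sim N^i_{\pi_a(z)}.\label{eq:ground}
\end{equation}
With (T4) and (R2), this shows that $\pi_1(z)=\bar z$, and that $\pi_a(z)=z$ for
all $a\in A_z$.

Let $(a,b,c)\in\cT$, and suppose that $z'=\hat\pi_{(a,b,c)}(z)$ is also regular.
Let $r$ be the original of this link at $z'$. Let $B$ consist of its tag,
$N^0_{z'}$ and $N^1_{\pi_a(z')}$. By \eqref{eq:ground}, $E_r\sim B$, so $E_r$ is
full. By (R1), $E_{\sigma(r)}\prec B$. The content $E_{\sigma(r)}$ includes
$\phi_z^{b,0}$ and $\phi_z^{c,1}$. So \eqref{eq:ground} gives
$N^0_{\pi_b(z)}\prec B$ and $N^1_{\pi_c(z)}\prec B$. By (R2), $\pi_b(z)=z'$ and
$\pi_c(z)=\pi_a(z')$. Hence $\pi_c(z)=\pi_a(\pi_b(z))$.

All but a fraction $C\delta$ of the points are therefore satisfied. Since $C$
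depends only on $L$, we can choose $\delta$ with $C\delta<\gamma$, then
$\lambda$, and then $k_0$. All these choices are computable.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{IEEEproof}
Compute the system and $\gamma$ from Lemma~\ref{lem:system}, and then $\lambda$
and $k_0$ from Lemma~\ref{lem:converse}. Choose a power of two $k\ge k_0$ with
\[
\sqrt k\ge16L\log k+C_0+\Delta+1\qquad\text{and}\qquad\rho_k\ge3|\nu|,
\]
where $|\nu|$ refers to one letter. This is possible because $|\nu|=O(k^3)$ and
$\rho_k\ge k^4$. Apply Lemma~\ref{lem:function} to the task, and put
$R=R_0+\rho_k+16L\log k+C_0$.

{\it Proof of Part (i):} If $\cM$ halts, the system has a solution.
Lemma~\ref{lem:achieve} and Lemma~\ref{lem:function}(ii) give both bounds.

{\it Proof of Part (ii):} If $\cM$ does not halt, Lemmas~\ref{lem:system} and
\ref{lem:converse} show that no protocol for the task satisfies
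\eqref{eq:cheap}, for any $n$. By Lemma~\ref{lem:function}(i),
$R_\infty^*(f,p)\ge R_0+\rho_k+\sqrt k-1\ge R+\Delta$. The bound on $\bar R(f)$
follows from Lemma~\ref{lem:relay}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:cons}}
\begin{IEEEproof}
Apply Theorem~\ref{thm:main} with $2\Delta+1$ in place of $\Delta$.

{\it Proof of Part (i):} We have $R_\infty^*\le R_J^*\le R_{10}^*$. So an
estimate of $R_J^*(f,p)$ or of $\bar R(f)$ with error at most $\Delta$ is at
most $R+\Delta$ exactly when $\cM$ halts. An algorithm for such estimates would
decide the halting problem.

{\it Proof of Part (ii):} By Lemma~\ref{lem:relay}, the least sum rate over
schemes of length at most $n(f,p)$ can be computed exactly. It suffices to
search the finitely many protocols in which every bit splits the current
rectangle. If this rate were always at most $R_{10}^*(f,p)+\Delta$, it would be
at most $R+\Delta$ exactly when $\cM$ halts. This would again decide the halting
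problem.
\end{IEEEproof}

\section{Conclusion}
\label{sec:con}
We showed that with ten or more rounds, no algorithm approximates the least sum
rate of A and B within an additive constant for all Boolean functions and finite
sources of full support. The same holds for amortized zero-error communication
complexity with expected length, both under a given distribution and for
worst-case inputs with public randomness. Our proof does not cover schemes with
two to nine rounds, or deterministic protocols charged for their longest
transcript. It also leaves open whether one fixed source and function can have a
noncomputable rate.

\end{document}
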